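\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\xib}{\overline{\xi}}

\title{A short proof of consistency and asymptotic normality\\ for semiparametric paired comparisons with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Qu, Yan and Chen (2026) estimate merits and covariate effects in a paired-comparison model with an unknown noise distribution. Their estimator is least squares on outcomes divided by a kernel density estimate. We give one elementary argument that yields both their consistency theorem and their central limit theorem for the merits, under their rate conditions. It controls the density estimate only at the observed covariates and reads the least squares errors from row means. It needs no uniform convergence theorem and no $U$-statistics. Their assumptions on the support need a precise reading, and we show by examples that the theorems fail under looser ones. We also show that the covariance in their central limit theorem for the covariate effects is incorrect, and we derive the correct one when the covariate and noise distributions are fixed.
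\end{abstract}

\section{Introduction}

Tournaments and preference surveys produce data in which items meet two at a time and only the winner is recorded. The models of \citet{thurstone} and \citet{bt} give each item a merit and pass the difference of two merits through a known link function. \citet{song} leave the link $F$ unknown and add covariates. In their model, item $i$ wins its $t$th comparison with item $j$ with probability
\[
F(\theta_i-\theta_j+X_{ijt}+Z_{ijt}^\top\eta),
\]
where $X_{ijt}$ is a continuous covariate whose coefficient is normalized to one. Their main result is the consistency of a kernel-based least squares estimator $(\widehat\theta,\widehat\eta)$ as the number of items grows (their Theorem 1). They also state central limit theorems for $\widehat\eta$ (Theorem 2) and $\widehat\theta$ (Theorem 3). We keep this numbering.

In this paper, we deduce Theorems 1 and 3 from a single perturbation bound. Three observations suffice.
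\begin{enumerate}
\item The density estimate is evaluated only at sample points. Hoeffding's inequality at each of them replaces a uniform convergence theorem.
\item The error in an estimated response is then at most a deterministic function of that comparison's own covariates. This removes the dependence created by the density estimate, so no linearization is needed.
\item On a complete comparison graph, the fitted merits are differences of row means. It is therefore enough to average that function along each row.
\end{enumerate}
The complete proof is Section \ref{A} of the Supplementary Material. The rate conditions are those of \citet{song}, including a growing bound on the covariates and a vanishing lower bound on the densities. Section \ref{theory} explains how we read their support assumptions.

Their Theorem 2 cannot be proved as printed. In Example \ref{ex1} it gives the limiting variance $4$, while the true value is $21/4$. We prove a corrected statement by a separate argument. This correction covers arbitrary merits, but only covariate and noise distributions that do not change with the number of items.

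\subsection{Literature review}

\citet{simons} proved consistency and asymptotic normality of the Bradley--Terry maximum likelihood estimator with a growing number of items, and \citet{fang} survey later work. \citet{yan} treats comparison-specific covariates. \citet{singh} study least squares for cardinal comparisons. The row-mean solution for a balanced design is classical; see \citet{david}.

Dividing the outcome by the density of a special regressor is due to \citet{lewbel98,lewbel00}, and Lemma \ref{lem1} is Lewbel's identity. \citet{candelaria} applies the method to undirected networks, using $U$-statistics of order four. \citet{qu} introduce the kernel-based least squares estimator for directed networks. They assume a differentiable kernel with an integrable Fourier transform, as in the uniform convergence theory of \citet{andrews}, and they develop a high-dimensional Gaussian approximation. The proofs of \citet{song} are in a supplement that we have not seen, so we cannot compare with them line by line. We use no result of that paper.

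Our individual tools are standard. The proof of the corrected Theorem 2 follows the projection method of \citet{pss}. It is known that estimating the density changes the variance of an inverse-density-weighted average \citep{lewbel00,ls,dp}. What matters here is that one density estimate is pooled over pairs with different merits.

Section \ref{model} sets up the model and the estimator. Section \ref{theory} states the results, Section \ref{examples} gives examples, and Section \ref{summary} concludes. The proofs follow as Supplementary Material.

\medskip\noindent{\bf Notations:} Limits are taken as $n\to\infty$, and a star marks a true parameter. The letters $c_0$ and $C$ denote positive constants that do not depend on $n$. Densities and integrals refer to Lebesgue measure in continuous coordinates and counting measure in discrete ones. A sequence is \emph{asymptotically normal} with bounded covariance $\Sigma_n$ if it converges in law to $N(0,\Sigma)$ along every subsequence on which $\Sigma_n\to\Sigma$. When the eigenvalues of $\Sigma_n$ stay away from zero, this is convergence of the standardized sequence to a standard normal law.

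\section{Model, Identifiability and Estimation}\label{model}

\subsection{Semiparametric paired-comparison model}

The items are $0,1,\dots,n$, and each of the $N=n(n+1)/2$ pairs meets $T$ times. We index the $M=NT$ comparisons by $e=(i,j,t)$ with $i<j$. Comparison $e$ has covariates $W_e=(X_e,Z_e)\in\mathbb R\times\mathbb R^p$ and outcome
\[
a_e=\I(X_e+S_e>0),\qquad S_e=\theta_i^*-\theta_j^*+Z_e^\top\eta^*-\varepsilon_e,\qquad \theta_0^*=0 .
\]
The noise has a distribution function $F$ with $F(x)+F(-x)=1$. Exchanging $i$ and $j$ changes the signs of $W_e$ and $\varepsilon_e$. The integers $p$ and $T$ are fixed, while the parameters and distributions may depend on $n$.

The vectors $(W_e,\varepsilon_e)$ are independent, and each $W_e$ has the law of a vector $W=(X,Z)$ that is symmetric about zero. This sampling scheme is implicit in \citet{song}, who use one density for all ordered pairs and treat the residuals as independent.

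\subsection{Identifiability and Estimation}

Let $U$ be the $N\times n$ matrix with $(U\theta)_{ij}=\theta_i-\theta_j$, where $\theta_0=0$. Put
\[
V=U^\top U,\qquad D=I-UV^{-1}U^\top,\qquad Q=\Zb^\top D\Zb .
\]
A bar denotes the average over $t$, so $\Zb$ is the $N\times p$ matrix with rows $\Zb_{ij}^\top$.

\begin{condition}
$W$ has a density $g$. We write $q$ for the density of $Z$ and $f(x|z)=g(x,z)/q(z)$.
\end{condition}
\begin{condition}
The support of $f(\cdot|z)$ is $(-B_U,B_U)$, and every $S_e$ lies in this interval almost surely.
\end{condition}
\begin{condition}
$\varepsilon_e$ has mean zero and is independent of $W_e$.
\end{condition}
\begin{condition}
For a constant $\lambda>0$, we have $\lambda_{\min}(Q/N)\ge\lambda$ with probability tending to one.
\end{condition}

\citet{song} require the last bound almost surely. Define
\[
b_e=a_e-\I(X_e>0),\qquad \rho=q/g=1/f,\qquad Y_e=b_e\,\rho(W_e).
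\]

\begin{lemma}\label{lem1}
Under Conditions 1--3, $\E(Y_e|Z_e)=\theta_i^*-\theta_j^*+Z_e^\top\eta^*$.
\end{lemma}

Thus $Y_e$ follows a linear model with error $\xi_e=Y_e-\E(Y_e|Z_e)$. To estimate $\rho$, split $z$ into its $p_1$ continuous coordinates $z_1$ and its discrete coordinates $z_2$. For two kernels $\mathcal K_{xz_1}$ and $\mathcal K_{z_1}$ and a bandwidth $h\le1$, let
\[
K_h(w)=h^{-p_1-1}\mathcal K_{xz_1}(x/h,z_1/h)\,\I(z_2=0),\qquad
J_h(z)=h^{-p_1}\mathcal K_{z_1}(z_1/h)\,\I(z_2=0).
\]
Each comparison is counted in both orientations, so we set
\[
k_g(w,w')=\tfrac12\{K_h(w'-w)+K_h(-w'-w)\},\qquad \hat g(w)=\frac1M\sum_e k_g(w,W_e).
\]
Define $k_q$ and $\hat q$ in the same way from $J_h$. Put $\hat\rho=\hat q/\hat g$ and $\widehat Y_e=b_e\hat\rho(W_e)$, with $\widehat Y_e=0$ when $b_e=0$. Let $\breve Y$ collect the averages of $\widehat Y_{ijt}$ over $t$. The estimators of \citet{song} are
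\begin{equation}\label{est}
\widehat\eta=Q^{-1}\Zb^\top D\breve Y,\qquad
\widehat\theta=V^{-1}U^\top(\breve Y-\Zb\widehat\eta).
\end{equation}

\section{Theoretical Results}\label{theory}

\begin{condition}
$\|Z\|_\infty\le\kappa$ almost surely, where $\kappa\ge1$ may diverge.
\end{condition}
\begin{condition}
On the support of $W$, both $f$ and $q$ exceed $\varpi$, where $0<\varpi\le1$ may tend to zero. The partial derivatives of $g$ and $q$ of order $r$ in the continuous coordinates are continuous and bounded by a constant, for each value of $z_2$.
\end{condition}
\begin{condition}
Both kernels are bounded, symmetric and of order $r$: they integrate to one, their absolute moments up to degree $r$ are finite, and their moments of degrees $1,\dots,r-1$ vanish.
\end{condition}

The normalizations $\kappa\ge1\ge\varpi$ are only for convenience. We spell out the role of $z_2$ and of the second kernel as in \citet{qu}. Two further points concern the support.

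\emph{Its size.} Let $\nu=\E\{1/g(W)\}$ be the measure of the support of $W$. It is the product of $2B_U$ and the measure of the support of $Z$, and each factor is at most $1/\varpi$. \citet{song} let $\kappa$ and $\varpi$ vary with $n$, but do not say this of $B_U$. For fixed $B_U$ we have $\nu=O(1/\varpi)$, and this is all we use. The same bound holds when $B_U$ diverges and the support of $Z$ has bounded measure. If $\nu\varpi\to\infty$, our proof gives Theorems \ref{thm1} and \ref{thm3} with the left sides of their rate conditions multiplied by $\nu\varpi$. Example \ref{ex3} shows that Theorem \ref{thm1} then fails without this factor.

\emph{Its edge.} A density that exceeds $\varpi$ jumps at the edge of its support, so the derivative bound cannot literally hold on the whole space. We ask for less. Let $B_0$ be the least almost sure bound on all the $|S_e|$, and let $\A$ be the part of the support where $|x|\le B_0$. Then $b_e=0$ unless $W_e\in\A$. We require the derivative bound only on the convex hulls of the kernel windows centred in $\A$.

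Write $g_h=\E\hat g=K_h*g$, $q_h=\E\hat q=J_h*q$ and $\rho_h=q_h/g_h$. When $h^r=o(\varpi^2)$, Taylor's formula gives (see Section \ref{A})
\begin{gather}
|g_h|\ge c_0\,g\quad\text{and}\quad |q_h|\le Cq\quad\text{on }\A,\label{stable}\\
\beta_n:=\E\{\I_\A(W)\,|\rho_h(W)-\rho(W)|\}=O(\nu h^r/\varpi).\label{bias}
\end{gather}
Smoothness enters nowhere else. All three theorems therefore remain true with the derivative bound replaced by the weaker requirements \eqref{stable} and \eqref{bias}. This matters when $Z$ has a continuous coordinate, because some windows then cross the edge; see Section \ref{boxes}.

The perturbation bound is as follows. Set
\[
\alpha_n=\frac{\sqrt{\log n}}{nh^{p+1}},\qquad
\delta_n=\frac{\nu\alpha_n}{\varpi}+\beta_n+\frac{\log n}{n\varpi}.
\]

\begin{proposition}\label{prop}
Assume Conditions 1--5, the lower bounds in Condition 6, and \eqref{stable}. If the kernels are bounded and $\alpha_n=o(\varpi^2)$, then
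\[
\|\widehat\eta-\eta^*\|_\infty=O_p\Big(\frac\kappa\lambda\,\delta_n\Big),\qquad
\|\widehat\theta-\theta^*-V^{-1}U^\top\xib\|_\infty=O_p\Big\{\Big(1+\frac{\kappa^2}\lambda\Big)\delta_n\Big\}.
\]
\end{proposition}

\begin{theorem}\label{thm1}
Assume Conditions 1--7, with $B_U$ fixed or, more generally, $\nu=O(1/\varpi)$. If
\begin{equation}\label{O1}
\frac1{\varpi^2}\Big(1+\frac{\kappa^2}\lambda\Big)\Big(\sqrt{\frac{\log n}n}+\frac{\sqrt{\log n}}{nh^{p+1}}+h^r\Big)\to0,
\end{equation}
then $\|\widehat\eta-\eta^*\|_\infty$ and $\|\widehat\theta-\theta^*\|_\infty$ tend to zero in probability.
\end{theorem}

We turn to $\widehat\eta$. Let $\tau_e=Y_e-\E(Y_e|W_e)$, and let $\Sigma_\tau$ be the covariance matrix of $\overline\tau$. Theorem 2 of \citet{song} asserts that, if the entries of $\Sigma_\tau$ are bounded and
\begin{equation}\label{O2}
\frac{\kappa}{\lambda\varpi}(\alpha_n+nh^r)\to0,
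\end{equation}
then $n(\widehat\eta-\eta^*)$ is asymptotically normal with covariance
\begin{equation}\label{printed}
n^2\,\E(Q^{-1})\,\E(\Zb^\top D\Sigma_\tau D\Zb)\,\E(Q^{-1}).
\end{equation}
Example \ref{ex1} refutes this. To state the correction, call the design \emph{fixed} if $g$, $F$, $\eta^*$, $\kappa$ and $\varpi$ do not depend on $n$ and $g$ is bounded. The merits may still vary. On the support of $W$, define
\[
m_{ij}(w)=F(\theta_i^*-\theta_j^*+x+z^\top\eta^*)-\I(x>0),\qquad
\overline m=\frac1{2N}\sum_{i\ne j}m_{ij},\qquad \mu=\rho\,\overline m,
\]
and set these functions to zero elsewhere. Thus $\mu$ is the regression of $Y_e$ on $W_e$, pooled over ordered pairs. Let $\Omega=\E(ZZ^\top)/T$ and
\[
\zeta_{ij}=\Zb_{ij}\xib_{ij}-\frac1{T^2}\sum_{t=1}^TZ_{ijt}\{\mu(W_{ijt})-Z_{ijt}^\top\eta^*\}.
\]

\begin{theorem}[corrected]\label{thm2}
Assume Conditions 1--7, a fixed design, and \eqref{O2}. Then
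\[
\widehat\eta-\eta^*=N^{-1}\Omega^{-1}\sum_{i<j}\zeta_{ij}+o_p(1/n),
\]
and $n(\widehat\eta-\eta^*)$ is asymptotically normal with covariance $n^2N^{-2}\sum_{i<j}\Omega^{-1}\E(\zeta_{ij}\zeta_{ij}^\top)\Omega^{-1}$.
\end{theorem}

If $T=1$ and all merits are equal, then $\zeta_{ij}=Z_{ij1}\tau_{ij1}$, which is the form suggested by \eqref{printed}. With unequal merits, the density estimate removes only the pooled regression $\mu$, and the differences between pairs remain in the variance.

For $\widehat\theta$, let $\Sigma_\xi$ be the diagonal covariance matrix of $\xib$.

\begin{theorem}\label{thm3}
Assume Conditions 1--7, with $B_U$ fixed or, more generally, $\nu=O(1/\varpi)$. Let the entries of $\Sigma_\xi$ be bounded, and let
\begin{equation}\label{O3}
\frac1{\varpi^2}\Big(1+\frac{\kappa^2}\lambda\Big)\Big(\sqrt{\frac{\log n}n}+\sqrt{\frac{\log n}{nh^{2p+2}}}+\sqrt n\,h^r\Big)\to0 .
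\end{equation}
For deterministic $c\in\mathbb R^n$ with $\|c\|_1=O(1)$, the variable $\sqrt n\,c^\top(\widehat\theta-\theta^*)$ is asymptotically normal with variance $v_n=n\,c^\top V^{-1}U^\top\Sigma_\xi UV^{-1}c$.
\end{theorem}

\section{Analytical studies}\label{examples}

This section shows where the theorems apply and where the printed statements fail. No proof of a theorem depends on it.

\subsection{Supports with an edge}\label{boxes}

Consider a fixed design satisfying Conditions 1--5 and the lower bounds in Condition 6. Suppose that $z_2$ takes finitely many values, and that for each of them $g$ is uniformly continuous on a box and zero outside it. Let both kernels be products of a bounded, symmetric, integrable $K$ with $\int K=1$ and
\[
\mathbb K(u):=\int_{-\infty}^uK\ge c_0\qquad(u\ge0).
\]
Every nonnegative kernel has the last property. So does the fourth-order kernel
\begin{equation}\label{K4}
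K(u)=\tfrac38(3-5u^2)\,\I(|u|\le1),\qquad \mathbb K(u)=\tfrac12+\tfrac18(9u-5u^3)\quad(|u|\le1).
\end{equation}

As $h\to0$, the kernel mass that falls in the box is bounded below, uniformly over centres in the box. Moreover, $g_h$ equals $g$ times this mass, up to a uniform $o(1)$. Since $q_h$ is bounded, \eqref{stable} holds. In the interior $\rho_h\to\rho$, so $\beta_n\to0$ by dominated convergence. Proposition \ref{prop} and \eqref{rowxi} below then give consistency whenever $h+\alpha_n\to0$, with no derivative assumption.

Suppose in addition that $X$ is independent of $Z$, that $f$ has a bounded $r$th derivative on $(-B_U,B_U)$, that $K$ has compact support and order $r$, and that $\sup_nB_0<B_U$. Then $q_h$ cancels in $\rho_h$, and Taylor's formula in $x$ gives \eqref{bias}. All three theorems thus cover such models with continuous $Z$.

\subsection{Counterexamples}

In the examples, $p=T=1$, $\eta^*=0$, the noise is uniform on $(-1,1)$, and $Z$ is discrete with $1\le|Z|\le3/2$. Condition 4 then holds surely for $n\ge2$. Indeed, $D$ preserves the cyclic sum around each triangle of items, and for $\Zb$ that sum has modulus at least $1/2$. Averaging over triangles gives $Q/N\ge1/36$.

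\begin{example}[The covariance \eqref{printed} is incorrect]\label{ex1}
Let $Z=\pm1$, and let $X$ be independent of $Z$ and uniform on $(-3,3)$. Give half of the items merit $1$ and the others merit $0$. Use \eqref{K4} with $h=n^{-1/3}$. The density is constant on every relevant window, so Conditions 1--7 and \eqref{O2} hold.

For every pair, $\Var(\tau_e)=6\int F(1-F)=2$. Also $Q/N\to1$ in probability, and $1/36\le Q/N\le1$. Hence \eqref{printed} tends to $4$.

On the other hand, $\zeta_{ij}/Z_{ij1}=\tau_{ij1}+6(m_{ij}-\overline m)-(\theta_i^*-\theta_j^*)$, and $6(m_{ij}-\overline m)$ has mean $\theta_i^*-\theta_j^*$. Let $s$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The integral $\int\{F(x+a)-F(x)\}^2dx$ equals $5/12$ for $a=1$ and $4/3$ for $a=2$. Therefore
\[
\frac1N\sum_{i<j}\E\zeta_{ij}^2\to2+6\int\Var\{F(x+s)\}\,dx-\E s^2
=2+3\Big(\frac12\cdot\frac5{12}+\frac18\cdot\frac43\Big)-\frac12=\frac{21}8 .
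\]
By Theorem \ref{thm2}, $n\widehat\eta$ converges in law to $N(0,21/4)$.
\end{example}

In the next two examples only $\theta_1^*$ is nonzero, \eqref{stable} holds, and $\alpha_n=O(n^{-1/2})$. By \eqref{rows}, $\widehat\theta_1$ is the difference of rows $1$ and $0$ in the row means of $\breve Y-\Zb\widehat\eta$. By \eqref{point}, replacing $\widehat Y_e$ by $b_e\rho_h(W_e)$ costs $O_p(\alpha_n/\varpi^3)$. These new variables are independent and $O(1/\varpi)$, and they are centred for pairs of equal merit. Also $\widehat\eta=O_p(1/\varpi)$, and the two row means of $\Zb$ are $O_p(n^{-1/2})$. Chebyshev's inequality gives
\begin{equation}\label{exbias}
\widehat\theta_1-\theta_1^*=\int m_{12}(\rho_h-\rho)\,g+O_p(\varpi^{-3}n^{-1/2}).
\end{equation}

\begin{example}[Smoothness inside the support is not enough for Theorem \ref{thm3}]\label{ex2}
Let $Z=\pm1$, let $X$ be independent of $Z$ and uniform on $(-2,2)$, and let $\theta_1^*=1$. Use \eqref{K4} with $h=n^{-1/6}$, so that \eqref{O3} holds. For $-2<x<0$ we have $m_{12}=(x+2)/2$ and $g_h/g=\mathbb K\{(x+2)/h\}$, while $m_{12}=0$ for $x>0$. Since $\int_0^1u(1-\mathbb K)\,du=\frac12\int_0^1u^2K\,du=0$, the integral in \eqref{exbias} is
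\[
\frac{h^2}2\int_0^1u\Big(\frac1{\mathbb K}-1\Big)du=\frac{h^2}2\int_0^1\frac{u(1-\mathbb K)^2}{\mathbb K}\,du .
\]
This is a positive multiple of $n^{-1/3}$. Hence $\sqrt n(\widehat\theta_1-\theta_1^*)\to\infty$ in probability.
\end{example}

\begin{example}[The size of the support matters in Theorem \ref{thm1}]\label{ex3}
Let $L=\lceil\log n\rceil$, and let $Z$ be uniform on a symmetric set of $4L$ points. Choose an even function $\sigma(z)=\pm1$ with mean zero, and put
\[
f(x|z)=\{1+\tfrac12\sigma(z)\cos(\pi Lx)\}/(4L),\qquad |x|<2L .
\]
Take $\theta_1^*=L$, a nonnegative kernel on $[-1,1]$, and $h=L^{-5/4}$. For large $n$, Conditions 1--7 and \eqref{O1} hold with $r=2$ and $\varpi=1/(9L)$, but $\nu=16L^2$.

On $\A$, smoothing multiplies the cosine by a number $k$ with $1-k\asymp(Lh)^2=L^{-1/2}$. The average of $\rho_h/\rho-1$ over $\sigma=\pm1$ is at most $-k(1-k)\cos^2(\pi Lx)/4$. Since $m_{12}\ge0$ everywhere and $m_{12}=1$ for $1-L<x<0$, the integral in \eqref{exbias} is at most $-k(1-k)(L-1)/8$. Hence $\widehat\theta_1-\theta_1^*\to-\infty$ in probability.
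\end{example}

\section{Summary}\label{summary}

Consistency of the kernel-based least squares estimator and asymptotic normality of the merits both follow from Proposition \ref{prop}. Under \eqref{O3}, the effect of the density estimate on the merits is $o_p(n^{-1/2})$, so an absolute bound on that effect is enough. The coefficient $\widehat\eta$ fluctuates on the finer scale $1/n$, where the density estimate contributes to the limit. We have identified this contribution for fixed designs. We have not determined the limit law of $\widehat\eta$ when $\kappa$ or $1/\varpi$ diverges.

\appendix
\section*{Supplementary Material}

Section \ref{A} uses two classical results. The first is the inequality of \citet{hoeffding}: a sum of $m$ independent variables, each bounded in modulus by $b$, deviates from its mean by more than $t$ with probability at most $2\exp\{-t^2/(2mb^2)\}$. The second is a case of Lindeberg's theorem: a sum of independent centred vectors is asymptotically normal if its covariance is bounded and the summands are bounded by a deterministic $o(1)$.

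\section{Proofs of Theorems \ref{thm1} and \ref{thm3}}\label{A}

\begin{proof}[Proof of Lemma \ref{lem1}]
By Conditions 2 and 3,
\[
\E(Y_e|Z_e,\varepsilon_e)=\int_{-B_U}^{B_U}\{\I(x>-S_e)-\I(x>0)\}\,dx=S_e .
\]
Now average over $\varepsilon_e$.
\end{proof}

On the support, $g\ge\varpi^2$ and $\rho\le1/\varpi$. In particular $|\xi_e|\le2/\varpi$. We will twice use the identity
\begin{equation}\label{ratio}
\frac{q_2}{g_2}-\frac{q_1}{g_1}=\frac{(q_2-q_1)-(q_1/g_1)(g_2-g_1)}{g_2}.
\end{equation}

\begin{proof}[Proof of \eqref{stable} and \eqref{bias}]
Taylor's formula and Condition 7 give $|g_h-g|+|q_h-q|\le Ch^r$ on $\A$. As $h^r=o(\varpi^2)$, we get $g_h\ge g/2$ and $|q_h|\le2q$ for large $n$. By \eqref{ratio}, $|\rho_h-\rho|\le Ch^r/(\varpi g)$ on $\A$, and this bound has expectation $C\nu h^r/\varpi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
\emph{Step 1: one comparison.} All $M\asymp n^2$ kernel terms in $\hat g(W_e)$ are bounded by $Ch^{-p-1}$. Given $W_e$, all but one of them are independent with mean $g_h(W_e)$. By Hoeffding's inequality, $|\hat g(W_e)-g_h(W_e)|\le C\alpha_n$ except with probability $n^{-3}$. The same holds for $\hat q$. With probability tending to one, both bounds hold for all $e$.

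On this event, \eqref{stable} and $\alpha_n=o(\varpi^2)$ give $|\hat g|\ge c_0g/2$ and $|\rho_h|\le C/\varpi$ at every $W_e\in\A$. So \eqref{ratio} yields
\begin{equation}\label{point}
|\hat\rho(W_e)-\rho_h(W_e)|\le\frac{C\alpha_n}{\varpi\,g(W_e)}\qquad(W_e\in\A).
\end{equation}
Since $|b_e|\le\I_\A(W_e)$, it follows that
\[
|\widehat Y_e-Y_e|\le C\Lambda(W_e),\qquad\text{where}\quad
\Lambda=\frac{\alpha_n}{\varpi g}+\I_\A|\rho_h-\rho| .
\]

\emph{Step 2: one row.} The variables $\Lambda(W_e)$ are independent. They have mean $\ell_n=\nu\alpha_n/\varpi+\beta_n$ and lie in $[0,b]$ with $b=C/\varpi$. Since $\exp(u)\le1+2u$ on $[0,1]$, we have $\E\exp\{\Lambda(W)/b\}\le\exp(2\ell_n/b)$. By Markov's inequality, their sum over the $nT$ comparisons of any one item exceeds $2nT\ell_n+2b\log n$ with probability at most $n^{-2}$. A union bound over the items gives, for $\Delta=\breve Y-\overline Y$,
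\begin{equation}\label{R}
R:=\max_i\frac1{n+1}\sum_{j\ne i}|\Delta_{ij}|=O_p(\delta_n).
\end{equation}
Here and below, an array $y=(y_{ij})_{i<j}$ is extended by $y_{ji}=-y_{ij}$.

\emph{Step 3: least squares.} Put $y_{i\cdot}=(n+1)^{-1}\sum_{j\ne i}y_{ij}$. These row means sum to zero, and $(U^\top y)_i=(n+1)y_{i\cdot}$. Since $V=(n+1)I-\mathbf1\mathbf1^\top$ has inverse $(I+\mathbf1\mathbf1^\top)/(n+1)$,
\begin{equation}\label{rows}
(V^{-1}U^\top y)_i=y_{i\cdot}-y_{0\cdot},\qquad (Dy)_{ij}=y_{ij}-y_{i\cdot}+y_{j\cdot}.
\end{equation}
By Lemma \ref{lem1}, $\breve Y=U\theta^*+\Zb\eta^*+\xib+\Delta$. Substituting into \eqref{est} and using $DU=0$,
\begin{align}
Q(\widehat\eta-\eta^*)&=(D\Zb)^\top(\xib+\Delta),\label{eta}\\
\widehat\theta-\theta^*-V^{-1}U^\top\xib&=V^{-1}U^\top\{\Delta-\Zb(\widehat\eta-\eta^*)\}.\label{theta}
\end{align}
By \eqref{rows}, the entries of $D\Zb$ are at most $3\kappa$ in modulus, so $\|(D\Zb)^\top\Delta\|_\infty\le6N\kappa R$. Given all the $Z_e$, the $\xib_{ij}$ are independent and centred. Hence $\E\|(D\Zb)^\top\xib\|_2^2\le CN\kappa^2/\varpi^2$, and this term is $O_p(n\kappa/\varpi)=O_p(N\kappa\delta_n)$. Condition 4 now gives the first claim. By \eqref{rows}, every entry of \eqref{theta} is at most $2R+2p\kappa\|\widehat\eta-\eta^*\|_\infty$ in modulus, which gives the second.
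\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Condition \eqref{O1} gives $\alpha_n+h^r=o(\varpi^2)$, so \eqref{stable}, \eqref{bias} and Proposition \ref{prop} apply. Since $\nu=O(1/\varpi)$,
\begin{equation}\label{delta}
\delta_n=O\{\varpi^{-2}(\alpha_n+h^r+n^{-1}\log n)\}.
\end{equation}
By \eqref{O1}, both bounds of the proposition tend to zero. Finally, \eqref{rows} and Hoeffding's inequality in each row give
\begin{equation}\label{rowxi}
\|V^{-1}U^\top\xib\|_\infty\le2\max_i|\xib_{i\cdot}|=O_p\big(\varpi^{-1}\sqrt{\log n/n}\big)=o_p(1).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Condition \eqref{O3} implies \eqref{O1}. It also forces $h=O(n^{-1/(2r)})$, so $n^{-1}\log n=O(\alpha_n)$. Then \eqref{delta} and \eqref{O3} give $\sqrt n(1+\kappa^2/\lambda)\delta_n\to0$. By Proposition \ref{prop},
\[
\sqrt n\,c^\top(\widehat\theta-\theta^*)=\sum_{i<j}d_{ij}\xib_{ij}+o_p(1),\qquad d=\sqrt n\,UV^{-1}c .
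\]
The entries of $V^{-1}$ lie in $[0,2/(n+1)]$. Thus $|d_{ij}|\le4\|c\|_1/\sqrt n$ and $\|d\|_2^2=n\,c^\top V^{-1}c\le2\|c\|_1^2$. The sum therefore has bounded variance $d^\top\Sigma_\xi d=v_n$. Its terms are independent, centred, and bounded by $C/(\varpi\sqrt n)\to0$. Lindeberg's theorem applies.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{B}

The design is fixed, so constants may depend on it. By \eqref{O2} and \eqref{bias}, $h\to0$, $h^{-p-1}=o(n)$ and $n\beta_n\to0$. We use one more standard fact: convolution with $K_h$ or $J_h$ is uniformly bounded on $L^2$, and it converges to the identity uniformly on compact subsets of $L^2$ as $h\to0$.

\emph{Step 1: linearization.} Let $u_e$ and $v_e$ be the values of $\hat q-q_h$ and $\hat g-g_h$ at $W_e$. Since $g$ and $q$ are bounded, conditioning on $W_e$ gives $\E(u_e^2+v_e^2)\le Ch^{-p-1}/M$. Define
\[
\ell(w,w')=\I_\A(w)\,\frac{k_q(z,z')-\rho_h(w)k_g(w,w')}{g_h(w)},\qquad
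L_e=\frac1M\sum_{e'}\ell(W_e,W_{e'}).
\]
Then $\E\ell(w,W)=0$, and both $|\ell|$ and $\E\ell(w,W)^2$ are at most $Ch^{-p-1}$. For $W_e\in\A$ we have $L_e=(u_e-\rho_hv_e)/g_h$, and \eqref{ratio} gives $\hat\rho-\rho_h=L_e-L_ev_e/\hat g$. On the event in Step 1 of the proof of Proposition \ref{prop}, $|\hat g|$ is bounded below at these points. Consequently
\begin{equation}\label{lin}
\sum_e|\widehat Y_e-Y_e-b_eL_e|=O_p(h^{-p-1}+M\beta_n)=o_p(n),\qquad \sum_eL_e^2=o_p(n).
\end{equation}

\emph{Step 2: removing $D$.} The projection $P=I-D$ has rank $n$, and the rows of $\Zb$ are independent and centred with covariance $\Omega$. So the sum of the squared entries of $P\Zb$ has mean $n\,\mathrm{tr}\,\Omega$. It follows that $Q/N\to\Omega$ in probability, and $\Omega$ is invertible by Condition 4.

In \eqref{eta}, the remainder in \eqref{lin} contributes $o_p(n)$, because $D\Zb$ has bounded entries. Write $D\Zb=\Zb-P\Zb$ in the other terms. The product of $P\Zb$ with the averages of $b_eL_e$ is $o_p(n)$, by \eqref{lin} and the Cauchy--Schwarz inequality. Conditioning on the $Z_e$ shows that $(P\Zb)^\top\xib=O_p(\sqrt n)$. With $G_e=\Zb_{ij}b_e$, we obtain
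\begin{equation}\label{noD}
Q(\widehat\eta-\eta^*)=\sum_{i<j}\Zb_{ij}\xib_{ij}+\frac1T\sum_eG_eL_e+o_p(n).
\end{equation}

\emph{Step 3: projection.} Put
\[
\phi_e(w')=\E\{G_e\ell(W_e,w')\},\qquad \phi=\frac1M\sum_e\phi_e,\qquad
H_{ee'}=G_e\ell(W_e,W_{e'})-\phi_e(W_{e'}).
\]
Then $\sum_eG_eL_e=\sum_e\phi(W_e)+M^{-1}\sum_{e,e'}H_{ee'}$. The $MT$ terms in which $e$ and $e'$ belong to the same pair contribute $O(h^{-p-1})=o(n)$.

Every other $H_{ee'}$ has second moment $O(h^{-p-1})$, and it has mean zero given the data of either of its two pairs. Two such terms are therefore uncorrelated unless they involve the same two pairs. Their total contribution has second moment $O(h^{-p-1})$. Hence
\begin{equation}\label{proj}
\sum_eG_eL_e=\sum_e\phi(W_e)+o_p(n).
\end{equation}

\emph{Step 4: the limit of $\phi$.} The other comparisons of the pair have centred covariates, so $\E(G_e|W_e=w)=z\,m_{ij}(w)/T$. The functions $g$ and $\ell(\cdot,w')$ are even, and $m_{ij}(-w)=-m_{ji}(w)$ almost everywhere. Averaging over $w$ and $-w$ gives
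\[
T\phi=J_h*\Big(\int z\,\overline m\,\frac g{g_h}\,dx\Big)-K_h*\Big(z\,\overline m\,\rho_h\frac g{g_h}\Big),
\]
where both integrands vanish off $\A$. On $\A$, the factors $g/g_h$ and $\rho_hg/g_h$ differ from $1$ and $\rho$ by at most $C(|g_h-g|+|q_h-q|)$. This tends to zero in $L^2$, so we may replace the factors by $1$ and $\rho$.

The function $z\overline m$ is an average of the functions $z\{F(s+x+z^\top\eta^*)-\I(x>0)\}$ on the support, with $|s|\le B_U$. These form a compact subset of $L^2$, because $F$ is continuous. Multiplication by $\rho$ and integration in $x$ are bounded linear operations. Both convolutions may therefore be dropped, with an error that tends to zero in $L^2$.

The computation in Lemma \ref{lem1} gives $\int\overline m\,dx=z^\top\eta^*$. Since $g$ and $q$ are bounded, we conclude that
\[
\E\|T\phi(W)-\psi(W)\|_2^2\to0,\qquad \psi(w)=z\{z^\top\eta^*-\mu(w)\}.
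\]
Both $\phi(W)$ and $\psi(W)$ are centred, so $\sum_e\{T\phi(W_e)-\psi(W_e)\}=o_p(n)$. Together with \eqref{noD} and \eqref{proj}, this gives
\[
Q(\widehat\eta-\eta^*)=\sum_{i<j}\zeta_{ij}+o_p(n).
\]
The $\zeta_{ij}$ are independent, centred and uniformly bounded, and $Q/N\to\Omega$. The stated expansion follows, and Lindeberg's theorem gives the normal limit. \qed

\begin{thebibliography}{99}
\bibitem[Andrews(1995)]{andrews} Andrews, D. W. K. (1995). Nonparametric kernel estimation for semiparametric models. \emph{Econometric Theory} 11, 560--596.
\bibitem[Bradley and Terry(1952)]{bt} Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} 39, 324--345.
\bibitem[Candelaria(2020)]{candelaria} Candelaria, L. E. (2020). A semiparametric network formation model with unobserved linear heterogeneity. arXiv:2007.05403.
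\bibitem[David(1988)]{david} David, H. A. (1988). \emph{The Method of Paired Comparisons}, 2nd ed. Griffin, London.
\bibitem[Delyon and Portier(2016)]{dp} Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. \emph{Bernoulli} 22, 2177--2208.
\bibitem[Fang et al.(2026)]{fang} Fang, S., Han, R., Luo, Y. and Xu, Y. (2026). Recent advances in the Bradley--Terry model: theory, algorithms, and applications. arXiv:2601.14727.
\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\bibitem[Lewbel(1998)]{lewbel98} Lewbel, A. (1998). Semiparametric latent variable model estimation with endogenous or mismeasured regressors. \emph{Econometrica} 66, 105--121.
\bibitem[Lewbel(2000)]{lewbel00} Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics} 97, 145--177.
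\bibitem[Lewbel and Schennach(2007)]{ls} Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. \emph{Journal of Econometrics} 136, 189--211.
\bibitem[Powell et al.(1989)]{pss} Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57, 1403--1430.
\bibitem[Qu et al.(2024)]{qu} Qu, L., Chen, L., Yan, T. and Chen, Y. (2024). Inference in semiparametric formation models for directed networks. arXiv:2405.19637.
\bibitem[Simons and Yao(1999)]{simons} Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Annals of Statistics} 27, 1041--1060.
\bibitem[Singh et al.(2024)]{singh} Singh, R., Iliopoulos, G. and Davidov, O. (2024). Least squares for cardinal paired comparisons data. arXiv:2401.07018.
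\bibitem[Song et al.(2026)]{song} Song, H., Qu, L., Yan, T. and Chen, Y. (2026). Semiparametric analysis for paired comparisons with covariates. arXiv:2603.29333.
\bibitem[Thurstone(1927)]{thurstone} Thurstone, L. L. (1927). A law of comparative judgment. \emph{Psychological Review} 34, 273--286.
\bibitem[Yan(2025)]{yan} Yan, T. (2025). Inference in a generalized Bradley--Terry model for paired comparisons with covariates and a growing number of subjects. arXiv:2507.22472.
\end{thebibliography}

\end{document}
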